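# On the limits of extremal dependence between BEKK-ARCH components with different tail indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian BEKK-ARCH processes of order one in dimension $d$, with $l$ arbitrary coefficient matrices and a negative Lyapunov exponent. Suppose that two components have finite tail indices $\alpha_1<\alpha_2$. We show that the moment index of their product strictly exceeds the Hölder value $\alpha_{12}=\alpha_1\alpha_2/(\alpha_1+\alpha_2)$. Hence regularly varying components with different indices are always asymptotically independent. If $\alpha_{12}<2$, their sample covariance has limit zero under the normalization of Pedersen and Wintenberger. We then construct processes for which the excess over $\alpha_{12}$ is arbitrarily small, and deduce that the exponent in this normalization cannot be raised uniformly over the class. The smallest possible excess is of order $l^{-1/2}$ if $\alpha_1\le2\le\alpha_2$, but it is $l^{-1+o(1)}$ if $\alpha_2<2$. For $\alpha_1>2$ we only locate it between the orders $l^{-1}$ and $l^{-1/2}$.

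*AMS 2020 subject classifications:* 60G70, 60H25, 60G10, 62M10.

*Keywords and phrases:* Stochastic recurrence equations, multivariate ARCH, asymptotic independence, vector scaling regular variation, sample covariances.

## 1 Introduction

This paper asks how strongly the extremes of two components of a multivariate ARCH process can depend on each other when their tail indices differ. The model is the BEKK-ARCH process of Engle and Kroner (1995),
$$X_t=H_t^{1/2}Z_t,\qquad H_t=C+\sum_{j=1}^lA_jX_{t-1}X_{t-1}^\top A_j^\top. \tag{1.1}$$
Here the $Z_t$ are i.i.d. $N(0,I_d)$, $C$ is positive definite, and $A_1,\dots,A_l$ are real $d\times d$ matrices. Pedersen and Wintenberger (2018) observed that (1.1) is equivalent in law to the stochastic recurrence equation (SRE)
$$X_t=M_tX_{t-1}+Q_t,\qquad M_t=M(g_t),\qquad M(x)=\sum_{j=1}^lx_jA_j, \tag{1.2}$$
with all $g_t\sim N(0,I_l)$ and $Q_t\sim N(0,C)$ independent. We assume throughout that
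$$\inf_{n\ge1}n^{-1}\mathbb E\log\|M_1\cdots M_n\|<0, \tag{1.3}$$
and we work with the stationary solution
$$X_t=\sum_{n\ge0}M_t\cdots M_{t-n+1}Q_{t-n}. \tag{1.4}$$

Pedersen and Wintenberger showed that one may have $\mathbb P(\pm X_{0,i}>x)\sim c_ix^{-\alpha_i}$ with $c_i>0$ for all $i$ (their Condition **M**), but with unequal $\alpha_i$. They introduced vector scaling regular variation (VSRV) to describe this situation. VSRV asks in addition that $t\,\mathbb P((t^{-1/\alpha_i}X_{0,i})_{i\le d}\in\cdot)$ converge vaguely away from the origin.

Their Theorem 4.2 gives a stable limit for the sample covariance matrix, under VSRV and further conditions. When $\alpha_{ij}=\alpha_i\alpha_j/(\alpha_i+\alpha_j)$ is below 2, the entry $(i,j)$ is normalized by $n^{1-1/\alpha_{ij}}$. The limit is asserted to be non-degenerate only for $i=j$. The number $\alpha_{ij}$ is the moment index that Hölder's inequality guarantees for $X_{0,i}X_{0,j}$, and it is the true index if the two components are asymptotically dependent. Can any choice of matrices attain it when $\alpha_i\ne\alpha_j$? If not, how close can one come?

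For diagonal matrices the first question is settled. Mentemeier and Wintenberger (2022) proved asymptotic independence for $l=1$. Damek (2021) treated general diagonal SREs, and Damek and Mentemeier (2025) obtained mixed moment bounds and hidden regular variation for them. These arguments compare the scalar multipliers of the two components. For simultaneously diagonalizable matrices and for bivariate triangular ones, Matsui and Pedersen (2022) studied the marginal tails. For general $A_1,\dots,A_l$ there are no scalar multipliers to compare. Nor does the theory of Kesten (1973) apply, since its assumptions force a common tail index.

We answer the first question in the negative, without any structural assumption on the matrices. The moment index of $X_{0,1}X_{0,2}$ exceeds $\alpha_{12}$ by at least $c/\min(l,d)$, where $c>0$ depends only on $\alpha_1<\alpha_2$. For the second question we construct VSRV processes in which the excess is arbitrarily small and the two components are arbitrarily close to asymptotic dependence. The smallest excess attainable with $l$ matrices changes order at the boundary of finite variance:

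| Tail indices | Smallest excess over $\alpha_{12}$ as $l\to\infty$ |
|---|---|
| $\alpha_1<\alpha_2<2$ | $l^{-1+o(1)}$ |
| $\alpha_1\le2\le\alpha_2$, $\alpha_1\neq\alpha_2$ | of exact order $l^{-1/2}$ |
| $2<\alpha_1<\alpha_2$ | between the orders $l^{-1}$ and $l^{-1/2}$ |

In the middle case the smallest excess attainable in dimension $d$ is of exact order $d^{-1/2}$.

The lower bounds come from an improved Hölder inequality that is preserved under multiplication of Gaussian matrices, and they use no renewal theory. The faster rate for $\alpha_2<2$ comes from choosing the coefficient matrices at random from a stable law.

Section 2 proves the lower bounds, and Section 3 contains the constructions. Section 4 applies both to sample covariances. Section 5 lists what remains open. The appendix states the univariate tail results that we use.

*Notation.* We fix $0<\alpha_1<\alpha_2<\infty$ and put $a=\alpha_{12}/\alpha_1$ and $b=\alpha_{12}/\alpha_2$, so that $a+b=1$ and $b<1/2$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The variable $\xi$ is standard normal, and $\gamma_q=\mathbb E|\xi|^q$. With $e_i$ the standard basis vectors, we write
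$$\Pi_n=M_1\cdots M_n,\qquad F_{i,n}=|\Pi_n^\top e_i|.$$
Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha_1,\alpha_2$ and, in Section 3, on an integer $r$. Constants in $O(\cdot)$ may depend on the process.

## 2 A lower bound for the index of the cross product

### 2.1 Asymptotic independence

**Definition 2.1.** A BEKK-ARCH process satisfying (1.3) is *admissible* if
$$\sup\{s>0:\mathbb E|X_{0,i}|^s<\infty\}=\alpha_i,\qquad i=1,2.$$

No regular variation is assumed. After relabelling, the definition covers any two components with distinct finite indices. For an admissible process put
$$\beta=\sup\{s>0:\mathbb E|X_{0,1}X_{0,2}|^s<\infty\},\qquad 
\kappa=\limsup_{t\to\infty}\frac{-\log\mathbb P(|X_{0,1}|^{\alpha_1}>t,\ |X_{0,2}|^{\alpha_2}>t)}{\log t}.$$
Under Condition **M**, $1/\kappa$ is the coefficient of tail dependence of Ledford and Tawn (1996) for $(|X_{0,1}|,|X_{0,2}|)$, whenever that coefficient exists. On the event defining $\kappa$ we have $|X_{0,1}X_{0,2}|^{\alpha_{12}}>t$. The inequalities of Hölder and Markov therefore give
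$$1\le\beta/\alpha_{12}\le\kappa. \tag{2.1}$$

**Theorem 2.2.** *There is $c=c(\alpha_1,\alpha_2)>0$ such that every admissible process satisfies, with $k=\min(l,2d)$,*
$$\beta\ge\alpha_{12}(1+c/k).$$
*If $\alpha_1\le2\le\alpha_2$, then*
$$\beta\ge\alpha_{12}(1+c/\sqrt k).$$

The proof occupies Sections 2.2 and 2.3.

**Corollary 2.3.** *Suppose that the process is admissible and that $|X_{0,1}|$ and $|X_{0,2}|$ are regularly varying. Let $q_i(t)$ be the $(1-1/t)$-quantile of $|X_{0,i}|$. Then there is $\eta>0$ such that, for every $\varepsilon>0$,*
$$\mathbb P\big(|X_{0,1}|>\varepsilon q_1(t),\ |X_{0,2}|>\varepsilon q_2(t)\big)=O(t^{-1-\eta}).$$
*In particular, if $X_0$ is VSRV, its limit measure gives no mass to $\{x_1x_2\ne0\}$.*

*Proof.* We have $q_1(t)q_2(t)=t^{1/\alpha_{12}+o(1)}$. Apply Markov's inequality with an exponent in $(\alpha_{12},\beta)$. ∎

### 2.2 A one-step inequality

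For $q>0$, let $\mathcal D_q(k)$ be the set of functions
$$f(x)=\gamma_q^{-1}\int|\langle w,x\rangle|^q\,\mu(dw),\qquad x\in\mathbb R^k,$$
where $\mu$ is a probability measure on the unit sphere. In this subsection all functions are evaluated at $g\sim N(0,I_k)$. Then $\mathbb Ef=1$, and Minkowski's inequality gives
$$\|f\|_2\le\gamma_{2q}^{1/2}/\gamma_q. \tag{2.2}$$

**Proposition 2.4.** *There is $c=c(\alpha_1,\alpha_2)>0$ with the following property. Let $0\le\delta\le c/k$, or let $\alpha_1\le2\le\alpha_2$ and $0\le\delta\le c/\sqrt k$. Then*
$$\mathbb E(f_1^af_2^b)^{1+\delta}\le1\qquad\text{for all }f_1\in\mathcal D_{\alpha_1}(k),\ f_2\in\mathcal D_{\alpha_2}(k).$$

*Proof.* Put
$$\Phi=f_1^af_2^b,\qquad h=1-\mathbb E\Phi\in[0,1],\qquad V=\operatorname{Var}f_1+\operatorname{Var}f_2.$$
By (2.2), $V\lesssim1$. Hölder's inequality gives $\mathbb E\Phi^2\le1+V$ and, for $\delta\le1/2$,
$$\mathbb E\Phi^{1+\delta}\le(\mathbb E\Phi)^{1-\delta}(\mathbb E\Phi^2)^\delta\le\exp(-h/2+\delta V).$$
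It is therefore enough to prove
$$h\gtrsim1/k \tag{2.3}$$
and, when $\alpha_1\le2\le\alpha_2$,
$$V\lesssim\sqrt h. \tag{2.4}$$

*Proof of (2.3).* Let
$$\Lambda(s)=\log\mathbb E|g|^s=\tfrac s2\log2+\log\Gamma(\tfrac{k+s}2)-\log\Gamma(\tfrac k2).$$
Then
$$\Lambda''(s)=\sum_{j\ge0}(k+s+2j)^{-2}\ge\frac1{2(k+s)}.$$
The function $f_i$ is homogeneous of degree $\alpha_i$, and $|g|$ is independent of $g/|g|$. Hence $\mathbb Ef_i(g/|g|)=e^{-\Lambda(\alpha_i)}$. Applying Hölder's inequality to the angular part only, we obtain
$$\mathbb E\Phi\le e^{\Lambda(a\alpha_1+b\alpha_2)-a\Lambda(\alpha_1)-b\Lambda(\alpha_2)}\le\exp\Big(-\frac{ab(\alpha_2-\alpha_1)^2}{4(k+\alpha_2)}\Big).$$
This proves (2.3).

*Proof of (2.4).* We use the refinement of Young's inequality in Kittaneh and Manasrah (2010):
$$af_1+bf_2-b(\sqrt{f_1}-\sqrt{f_2})^2=(1-2b)f_1+2b\sqrt{f_1f_2}\ge\Phi.$$
It gives $\|\sqrt{f_1}-\sqrt{f_2}\|_2^2\le h/b$. With (2.2), it follows that every polynomial $P$ satisfies
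$$|\mathbb E(f_2-f_1)P|\le\|\sqrt{f_2}-\sqrt{f_1}\|_2\,\|\sqrt{f_2}+\sqrt{f_1}\|_4\,\|P\|_4\lesssim\sqrt h\,\|P\|_4. \tag{2.5}$$

Let $B$ be positive semidefinite with $\operatorname{tr}B^2=1$. Define the Wick polynomials
$$U=\sum_{i,j}B_{ij}:\!g_ig_j\!:\,,\qquad T=\sum_{i,j,i',j'}B_{ij}B_{i'j'}:\!g_ig_jg_{i'}g_{j'}\!:\,.$$
We use standard facts about such polynomials; see Janson (1997, Chapters 3–5). One has $\mathbb EU^2=2$ and $\mathbb ET^2\le24$. By hypercontractivity, $\|U\|_4$ and $\|T\|_4$ are bounded by absolute constants. For a unit vector $w$ and $z=\langle w,g\rangle$,
$$\mathbb E[U\mid z]=(w^\top Bw)(z^2-1),\qquad\mathbb E[T\mid z]=(w^\top Bw)^2(z^4-6z^2+3).$$
Let $\mu_i$ be a measure representing $f_i$. Since $\gamma_{q+2}=(q+1)\gamma_q$, we get
$$u_i:=\mathbb Ef_iU=\alpha_i\int w^\top Bw\,d\mu_i\ge0,\qquad\mathbb Ef_iT=\alpha_i(\alpha_i-2)\int(w^\top Bw)^2\,d\mu_i. \tag{2.6}$$
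Because $\alpha_1\le2\le\alpha_2$, Jensen's inequality yields
$$\mathbb E(f_2-f_1)T\ge\Big(1-\frac2{\alpha_2}\Big)u_2^2+\Big(\frac2{\alpha_1}-1\Big)u_1^2\ge\Big(\frac2{\alpha_1}-\frac2{\alpha_2}\Big)\min(u_1,u_2)^2.$$
Now (2.5) gives $\min(u_1,u_2)^2\lesssim\sqrt h$ and $|u_1-u_2|\lesssim\sqrt h$. As $h\le1$, it follows that $u_i^2\lesssim\sqrt h$ for both $i$.

Take $B$ proportional to $\Sigma_i=\int ww^\top d\mu_i$. Then $u_i^2=\alpha_i^2\operatorname{tr}\Sigma_i^2$, so $\operatorname{tr}\Sigma_i^2\lesssim\sqrt h$. Finally, the Hermite expansion of $|z|^{\alpha_i}$ contains only even degrees. Hence, for unit vectors $w$ and $w'$,
$$\operatorname{Cov}\big(|\langle w,g\rangle|^{\alpha_i},|\langle w',g\rangle|^{\alpha_i}\big)\le\gamma_{2\alpha_i}\langle w,w'\rangle^2.$$
Integration against $\mu_i\otimes\mu_i$ gives $\operatorname{Var}f_i\lesssim\operatorname{tr}\Sigma_i^2$, which proves (2.4). ∎

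### 2.3 Iteration along the recurrence

**Lemma 2.5.** *For an admissible process, $\mathbb E\|\Pi_n\|^q$ decays geometrically for all sufficiently small $q>0$. Moreover,*
$$\limsup_{n\to\infty}(\mathbb EF_{i,n}^{\alpha_i})^{1/n}\le1,\qquad i=1,2.$$

*Proof.* Choose $n_0$ with $\mathbb E\log\|\Pi_{n_0}\|<0$. As $q\downarrow0$, $(\mathbb E\|\Pi_{n_0}\|^q-1)/q$ decreases to this value. Submultiplicativity then gives the first assertion.

Given the matrices, $X_{0,i}$ is centered Gaussian with variance at least $\lambda_{\min}(C)|e_i^\top M_0\cdots M_{-n+1}|^2$, for every $n$. Hence $\sup_n\mathbb EF_{i,n}^q<\infty$ for $q<\alpha_i$. With $\vartheta=(\alpha_i-q)/(\alpha_i+1-q)$, Hölder's inequality gives
$$\mathbb EF_{i,n}^{\alpha_i}\le(\mathbb EF_{i,n}^q)^{1-\vartheta}\big(\mathbb E\|M_1\|^{\alpha_i+1}\big)^{\vartheta n}.$$
Take $n$th roots, let $n\to\infty$, and then let $q\uparrow\alpha_i$. ∎

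Decrease the constant $c$ in Proposition 2.4 so that $c\le\alpha_1/\alpha_2$. Let $\delta=c/\sqrt k$ if $\alpha_1\le2\le\alpha_2$, and $\delta=c/k$ otherwise. Put $s_*=\alpha_{12}(1+\delta)$, and note that $s_*\le\alpha_1$.

**Proposition 2.6.** *For an admissible process and $0<s<s_*$ there is $\rho<1$ such that*
$$\mathbb E(F_{1,n}F_{2,m})^s=O(\rho^{n+m}),\qquad n,m\ge0.$$

*Proof.* Let $\psi_{i,n}(v)=\mathbb E|\Pi_n^\top v|^{\alpha_i}$. We claim that, for all $v_1,v_2\in\mathbb R^d$ and $n_1,n_2\ge0$,
$$\mathbb E\big(|\Pi_{n_1}^\top v_1|\,|\Pi_{n_2}^\top v_2|\big)^{s_*}\le\big(\psi_{1,n_1}(v_1)^a\,\psi_{2,n_2}(v_2)^b\big)^{1+\delta}. \tag{2.7}$$
We use induction on $\min(n_1,n_2)$. If the minimum is zero, (2.7) is Jensen's inequality, since $s_*\le\alpha_1<\alpha_2$.

Otherwise, condition on $g_1$. The induction hypothesis bounds the left side of (2.7) by
$$\mathbb E\big(\varphi_1(g_1)^a\varphi_2(g_1)^b\big)^{1+\delta},\qquad\text{where }\ \varphi_i(x)=\psi_{i,n_i-1}(M(x)^\top v_i).$$
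With an independent $Z\sim N(0,I_d)$ we can write
$$\varphi_i(x)=\gamma_{\alpha_i}^{-1}\mathbb E|\langle W_i,x\rangle|^{\alpha_i},\qquad W_i=\big(v_i^\top A_jM_2\cdots M_{n_i}Z\big)_{j\le l}.$$
The vector $W_i$ lies in the range of the $l\times d$ matrix with rows $v_i^\top A_j$. So $W_1$ and $W_2$ lie in one deterministic subspace of dimension $k$, and both $\varphi_i$ depend only on the projection of $x$ onto it. On this subspace, $\varphi_i$ is $\mathbb E\varphi_i(g_1)=\psi_{i,n_i}(v_i)$ times an element of $\mathcal D_{\alpha_i}(k)$. Proposition 2.4 now proves (2.7).

By (2.7) and Lemma 2.5, $\mathbb E(F_{1,n}F_{2,m})^{s_*}=O(e^{\eta(n+m)})$ for every $\eta>0$. By the same lemma and the Cauchy–Schwarz inequality, $\mathbb E(F_{1,n}F_{2,m})^{s_0}$ decays geometrically in $n+m$ for some $s_0\in(0,s)$. Interpolate between $s_0$ and $s_*$, and choose $\eta$ small. ∎

*Proof of Theorem 2.2.* By (1.4), $X_{t,1}X_{t,2}=\sum_{n,m\ge0}\Xi_t^{n,m}$, where
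$$\Xi_t^{n,m}=(e_1^\top M_t\cdots M_{t-n+1}Q_{t-n})(e_2^\top M_t\cdots M_{t-m+1}Q_{t-m}).$$
The $Q_t$ are independent of the matrices and have all moments. For $s<s_*$, Proposition 2.6 therefore gives
$$\mathbb E|\Xi_t^{n,m}|^s=O(\rho^{n+m}). \tag{2.8}$$
Sum over $n$ and $m$, using Minkowski's inequality if $s\ge1$ and subadditivity if $s<1$. This shows that $\beta\ge s_*$. ∎

## 3 Processes that are almost asymptotically dependent

### 3.1 The smallest possible excess

**Theorem 3.1.**

*(i) For every sufficiently large even $d$ there is an admissible process of dimension $d$ such that $X_0$ is VSRV and $\kappa-1\lesssim d^{-1/2}$.*

*(ii) Let $r=1$, or let $\alpha_2<2$ and let $r$ be any positive integer. For every sufficiently large $l$ there is an admissible process with $l$ matrices that satisfies Condition **M** and has $\kappa-1\lesssim l^{-r/(r+1)}$.*

The two parts are proved in Examples 3.6 and 3.8. Together with Theorem 2.2 and (2.1), they give the following.

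**Corollary 3.2.** *Let $\Delta(l)$ be the infimum of $\kappa-1$ over admissible processes with at most $l$ matrices. Let $\Delta'(d)$ be the infimum over admissible processes of dimension at most $d$. As $l,d\to\infty$:*

*(i) if $\alpha_1\le2\le\alpha_2$, then $\Delta(l)\asymp l^{-1/2}$ and $\Delta'(d)\asymp d^{-1/2}$;*

*(ii) if $\alpha_2<2$, then $\Delta(l)=l^{-1+o(1)}$;*

*(iii) in all cases, $l^{-1}\lesssim\Delta(l)\lesssim l^{-1/2}$ and $d^{-1}\lesssim\Delta'(d)\lesssim d^{-1/2}$.*

*The same statements hold with $\beta/\alpha_{12}-1$ in place of $\kappa-1$.*

Both examples have $C=I_d$ and $M_t=\operatorname{diag}(M_t^{(1)},M_t^{(2)})$, with the coordinates labelled so that coordinate $i$ belongs to block $i$ for $i=1,2$. For suitable $\kappa'$ we shall find positive integers $n(t)=O(\log t)$ such that
$$\mathbb P\big(F_{1,n(t)}^{\alpha_1}>t,\ F_{2,n(t)}^{\alpha_2}>t\big)\ge t^{-\kappa'}\qquad\text{for all large }t. \tag{3.1}$$
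This implies $\kappa\le\kappa'$. Indeed, given the matrices, $X_{0,1}$ and $X_{0,2}$ are independent centered Gaussian variables with standard deviations at least $|e_i^\top M_0\cdots M_{-n(t)+1}|$. With a fixed positive probability, both exceed their standard deviations.

### 3.2 Two nearly equal likelihood ratios

We look for growth factors $N_1,N_2$ of the two blocks such that the densities $N_1^{\alpha_1}$ and $N_2^{\alpha_2}$ are much closer to each other than to the constant 1. Given $\theta_i\in(0,1]$ and a finitely supported probability measure $\pi_i\ne\delta_0$ on $[0,\infty)$, put
$$\phi_i(z)=\Big(\int(1+uz)^{\theta_i}\,\pi_i(du)\Big)^{\alpha_i/(2\theta_i)},\qquad z\ge0.$$

**Lemma 3.3.** *One can choose $\theta_i$ and $\pi_i$ so that*
$$|\log\phi_1(z)-\log\phi_2(z)|\lesssim z^{r+1},\qquad z\ge0, \tag{3.2}$$
*in each of the following cases:*

*(a) $r=1$, with $\theta_i=1$ and $\pi_i=\delta_{2/\alpha_i}$;*

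*(b) $\alpha_2<2$ and $r$ arbitrary, with $\alpha_i/2<\theta_i<1$.*

*Proof.* Since $\log\phi_i$ grows logarithmically, it suffices to prove (3.2) near zero. In case (a), both functions equal $1+z+O(z^2)$.

In case (b), take $\theta_i=\lambda\alpha_i/2$ with $1<\lambda<2/\alpha_2$. The outer exponents in $\phi_1$ and $\phi_2$ then agree, so we only need
$$\binom{\theta_1}j\int u^j\,d\pi_1=\binom{\theta_2}j\int u^j\,d\pi_2,\qquad1\le j\le r. \tag{3.3}$$
The moment of order $j-1$ of the $\mathrm{Beta}(1-\theta_2,\theta_2-\theta_1)$ law is
$$\prod_{p=1}^{j-1}\frac{p-\theta_2}{p-\theta_1}=\frac{\theta_1}{\theta_2}\binom{\theta_2}j\Big/\binom{\theta_1}j.$$
By Gaussian quadrature, some finitely supported probability measure $\pi$ on $(0,1)$ has the same moments up to order $r-1$. For small $\eta>0$, let $\pi_2=\eta\delta_1+(1-\eta)\delta_0$. Let $\pi_1$ equal $\eta(\theta_2/\theta_1)u^{-1}\pi(du)$ on $(0,1)$, with its remaining mass at zero. These measures satisfy (3.3). ∎

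Fix such a choice. Let $\nu$ be a large integer and put $\varepsilon=\nu^{-1/(2r+2)}$. Let $Y_1$ and $Y_2$ each have the law $\chi^2_\nu/\nu$, with any joint distribution, and let $\xi$ be independent of the pair. Define
$$N_i=\sigma_i\Big(\int(Y_i+u\varepsilon\xi^2)^{\theta_i}\,\pi_i(du)\Big)^{1/(2\theta_i)},\qquad f_i=N_i^{\alpha_i}, \tag{3.4}$$
where $\sigma_i>0$ is chosen so that $\mathbb Ef_i=1$. Consider the relative entropies
$$D=\mathbb Ef_1\log f_1,\qquad D'=\mathbb Ef_1\log(f_1/f_2)\ge0.$$

**Proposition 3.4.** *For large $\nu$ we have $D\gtrsim\varepsilon^2$ and $D'\lesssim1/\nu$. Consequently $D'<D$ and*
$$\frac D{D-D'}-1\lesssim\nu^{-r/(r+1)}.$$

*Proof.* Write $f_i=e^{w_i}/\mathbb Ee^{w_i}$, where
$$w_i=\tfrac{\alpha_i}2\log Y_i+\log\phi_i(\varepsilon\xi^2/Y_i).$$
Since $Y_i^{\alpha_i/2}\le e^{w_i}\lesssim(Y_i+\xi^2)^{\alpha_i/2}$, we have $\mathbb Ee^{w_i}\asymp1$ and $\|e^{w_i}\|_2\lesssim1$.

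As a function of $\log z$, $\log\phi_2(z)$ is Lipschitz with constant $\alpha_2/2$. Together with (3.2), this shows that $w=w_2-w_1$ satisfies
$$|w|\lesssim|\log Y_1|+|\log Y_2|+(\varepsilon\xi^2/Y_1)^{r+1}.$$
Each fixed negative moment of $Y_i$ is bounded for large $\nu$. Also $\|Y_i-1\|_8\lesssim\nu^{-1/2}$ and $|\log Y_i|\le|Y_i-1|(1+1/Y_i)$. Since $\varepsilon^{r+1}=\nu^{-1/2}$, it follows that $\|w\|_4\lesssim\nu^{-1/2}$. Therefore
$$D'=\log\mathbb Ef_1e^w-\mathbb Ef_1w\le\mathbb Ef_1(e^w-1-w)\lesssim\mathbb E\,w^2(e^{w_1}+e^{w_2})\lesssim1/\nu.$$

For the bound on $D$, let $\tilde f_1$ be obtained from $f_1$ by replacing $\xi$ with an independent copy $\tilde\xi$. The event
$$\{1/2\le Y_1\le2,\ \ \tilde\xi^2\le1,\ \ 2\le\xi^2\le3\}$$
has probability bounded away from zero. On it, $f_1-\tilde f_1\gtrsim\varepsilon$, because $\phi_1'$ is bounded away from zero on $[0,6]$. Hence $2\mathbb E|f_1-1|\ge\mathbb E|f_1-\tilde f_1|\gtrsim\varepsilon$. Pinsker's inequality gives $D\gtrsim\varepsilon^2$. ∎

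The next lemma is the usual change of measure in Cramér's theorem. Mentemeier and Wintenberger (2022, Lemma 4.2) use the same tilt, and the positivity of the analogue of $D'$, to prove asymptotic independence. Here we exploit the smallness of $D'/D$.

**Lemma 3.5.** *Let $(f^{(j)},V_1^{(j)},V_2^{(j)})$ be i.i.d. copies of a positive random vector $(f,V_1,V_2)$ with $\mathbb Ef=1$. Suppose that $\mathbb Ef\log f=D_0$ and $\alpha_i\mathbb Ef\log V_i\ge D_1>0$ for $i=1,2$, all these expectations being finite. For every $\kappa'>D_0/D_1$ there are positive integers $n(t)=O(\log t)$ such that, for large $t$,*
$$\mathbb P\Big(\prod_{j\le n(t)}(V_i^{(j)})^{\alpha_i}>t,\ i=1,2\Big)\ge t^{-\kappa'}.$$

*Proof.* Choose $\eta\in(0,D_1)$ with $(D_0+\eta)/(D_1-\eta)<\kappa'$, and let $n=\lceil\log t/(D_1-\eta)\rceil$. Consider the event
$$\sum_{j\le n}\log f^{(j)}\le n(D_0+\eta),\qquad\alpha_i\sum_{j\le n}\log V_i^{(j)}>n(D_1-\eta),\quad i=1,2.$$
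Under the measure with density $\prod_{j\le n}f^{(j)}$, its probability tends to one by the law of large numbers. Its probability under $\mathbb P$ is therefore eventually at least $\frac12e^{-n(D_0+\eta)}\ge t^{-\kappa'}$. ∎

### 3.3 A construction in prescribed dimension

**Example 3.6 (Isotropic BEKK-ARCH).** Take $r=1$, so that $\varepsilon=\nu^{-1/4}$, and use case (a) of Lemma 3.3. Let $d=2(\nu+1)$. Let $G_1,G_2$ be skew-symmetric matrices of size $\nu+1$ whose entries above the diagonal are i.i.d. standard normal and independent of $\xi$. The two blocks are
$$M^{(i)}=\sigma_i\Big(\sqrt{2\varepsilon/\alpha_i}\;\xi\,I_{\nu+1}+\nu^{-1/2}G_i\Big),\qquad i=1,2.$$
They are linear in a standard Gaussian vector, so they define a model of the form (1.2).

*Growth factors.* The law of $G_i$ is invariant under orthogonal conjugation. For a unit vector $v$, the vector $G_iv$ is thus standard Gaussian on $v^\perp$. Hence, for any unit vectors $v_1,v_2$, the pair $(|M^{(1)}v_1|,|M^{(2)}v_2|)$ has the law of $(N_1,N_2)$ in (3.4), with $Y_1$ and $Y_2$ independent. The same holds for the transposes. As in Cohen and Newman (1984), it follows that $(F_{1,n},F_{2,n})$ is a componentwise product of $n$ i.i.d. copies of $(N_1,N_2)$.

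Since $\mathbb EN_i^s<1$ for $0<s<\alpha_i$, the $s$th moments of the products in block $i$ decay geometrically. Thus (1.3) holds, and the $i$th block $X_0^{(i)}$ of $X_0$ has finite moments of all orders below $\alpha_i$.

*Marginal tails.* Put $R=|X_0^{(i)}|$, $R'=|X_1^{(i)}|$ and $A=|M_1^{(i)}X_0^{(i)}|/R$. Then $A$ has the law of $N_i$ and is independent of $R$. From $|R'-AR|\le|Q_1|$ and the moments just found, we get $\mathbb E|R'^{\alpha_i}-(AR)^{\alpha_i}|<\infty$. Moreover $\mathbb E[R'^{\alpha_i}-(AR)^{\alpha_i}]>0$, because $|x|^{\alpha_i}$ is strictly subharmonic in dimension at least two and $Q_1$ is an independent standard Gaussian vector. By Theorem A.1(b), $x^{\alpha_i}\mathbb P(R>x)$ has a positive finite limit.

The law of $X_0^{(i)}$ is rotation invariant. Hence each block is multivariate regularly varying with uniform spectral measure, Condition **M** holds, and the process is admissible. Corollary 2.3 applies to every pair of coordinates from different blocks. Therefore $X_0$ is VSRV, and its limit measure is the sum of the limit measures of the two blocks.

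*Joint tails.* Apply Lemma 3.5 with $f=f_1$, $V_i=N_i$, $D_0=D$ and $D_1=D-D'$. It gives (3.1) for every $\kappa'>D/(D-D')$. Proposition 3.4 now proves Theorem 3.1(i). □

### 3.4 A construction with a prescribed number of matrices

Let $l=\nu+1$. We regard $N_i$ and $f_i$ as functions of $x=(x_0,\dots,x_\nu)\in\mathbb R^l$ by setting
$$\xi=x_0,\qquad Y_1=Y_2=\nu^{-1}\sum_{j=1}^\nu x_j^2.$$
When $\theta_i<1$, $N_i$ is in general not a Euclidean norm, so the method of Example 3.6 does not produce it as a one-step growth factor. We imitate it over $K$ steps instead. The device is the classical embedding of $\ell_q$ into $L_p$, $p<q\le2$, by stable variables; see Bretagnolle, Dacunha-Castelle and Krivine (1966).

**Proposition 3.7.** *In either case of Lemma 3.3 there is $c_0<\infty$ with the following property. For every $K\ge2$ there are real $K$-linear forms $L_1,L_2$ on $(\mathbb R^l)^K$, with all coefficients nonzero, such that*
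$$\mathbb E|L_i|^{\alpha_i}=1,\qquad\alpha_i\mathbb E[f\log|L_i|]\ge K(D-D')-c_0.$$
*Here $L_i$ is evaluated at $(g_1,\dots,g_K)$, and $f=\prod_{t\le K}f_1(g_t)$.*

*Proof.* Fix $i$ and write $\theta=\theta_i$. By (3.4), there are finitely many diagonal matrices $B_j$, at least one of them invertible, such that
$$N_i(x)^{2\theta}=\sum_j|B_jx|^{2\theta}.$$
Let $S$ be positive $\theta$-stable, with $\mathbb Ee^{-uS}=e^{-u^\theta}$; for $\theta=1$ this means $S=1$. For each multi-index $\mathbf j=(j_1,\dots,j_K)$ take a copy $S_{\mathbf j}$ of $S$ and a standard Gaussian tensor $G_{\mathbf j}\in(\mathbb R^l)^{\otimes K}$, all independent. Define a form with random coefficients by
$$\tilde L(x_1,\dots,x_K)=\sum_{\mathbf j}S_{\mathbf j}^{1/2}\big\langle G_{\mathbf j},\,B_{j_1}x_1\otimes\dots\otimes B_{j_K}x_K\big\rangle,\qquad x_1,\dots,x_K\in\mathbb R^l.$$

Fix the arguments. Given the $S_{\mathbf j}$, the value of $\tilde L$ is centered Gaussian with variance
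$$\sum_{\mathbf j}S_{\mathbf j}\prod_t|B_{j_t}x_t|^2\ \overset d=\ S\Big(\sum_{\mathbf j}\prod_t|B_{j_t}x_t|^{2\theta}\Big)^{1/\theta}=S\prod_tN_i(x_t)^2.$$
So this value has the law of $\zeta\prod_tN_i(x_t)$, where $\zeta$ is $S^{1/2}$ times an independent standard normal variable. Since $\alpha_i<2\theta$ or $\theta=1$, the number
$$c_{0,i}=\mathbb E|\zeta|^{\alpha_i}+\alpha_i\mathbb E\big|\log|\zeta|\big|$$
is finite. It does not depend on $K$.

Let $\mathbb E_g$ denote integration over $g_1,\dots,g_K$ only. By Fubini's theorem,
$$\mathbb E_g|\tilde L|^{\alpha_i}+\alpha_i\,\mathbb E_g\bigg[f\,\Big|\log\frac{|\tilde L|}{\prod_tN_i(g_t)}\Big|\bigg] \tag{3.5}$$
has mean $c_{0,i}$ over the coefficients. The coefficients are almost surely all nonzero, because some $B_j$ is invertible. Fix a realization with nonzero coefficients for which (3.5) is at most $c_{0,i}$, and put $L_i=\tilde L/(\mathbb E_g|\tilde L|^{\alpha_i})^{1/\alpha_i}$. Using $\log u\le u$, we obtain
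$$\alpha_i\mathbb E[f\log|L_i|]\ge K\,\mathbb Ef_1\log f_i-c_{0,i}\ge K(D-D')-c_{0,i}.$$
Take $c_0=\max(c_{0,1},c_{0,2})$. ∎

The stable variables serve only to select the coefficients. The process below has deterministic matrices $A_j$ and Gaussian innovations.

**Example 3.8 (Cyclic BEKK-ARCH).** Each block acts on $\bigoplus_{j=0}^{K-1}(\mathbb R^l)^{\otimes j}$. We call the $j$th summand level $j$, and we let $e_i$ span level 0 of block $i$. Regarding $L_i$ as a linear functional on $(\mathbb R^l)^{\otimes K}$, define
$$M^{(i)}(x)^\top v=\begin{cases}v\otimes x,&v\text{ at a level }j<K-1,\\ L_i(v\otimes x)\,e_i,&v\text{ at level }K-1.\end{cases}$$
This is linear in $x\in\mathbb R^l$, so the model has $l$ coefficient matrices. For $v$ at level $j$ of block $i$,
$$\Pi_{K-j}^\top v=L_i(v\otimes g_1\otimes\dots\otimes g_{K-j})\,e_i. \tag{3.6}$$

*Growth factors.* By (3.6), $(F_{1,Kn},F_{2,Kn})$ is a componentwise product of $n$ i.i.d. copies of $(|L_1|,|L_2|)$. For any basis vector $v$ of block $i$, $|\Pi_n^\top v|$ is a product of independent copies of $|L_i|$ and of at most two further independent factors, which come from incomplete cycles. Since $\mathbb E|L_i|^s<1$ for $0<s<\alpha_i$, condition (1.3) follows.

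*Marginal tails.* Iterating (1.2) $K$ times gives the univariate SRE
$$X_{t,i}=L_i(g_t,\dots,g_{t-K+1})X_{t-K,i}+Q'_t,$$
whose coefficients are independent of $X_{t-K,i}$ and have all moments. The multiplier is symmetric and has a density. Given the $g$'s, $Q'_t$ is a non-degenerate Gaussian variable. Theorem A.1(a) yields $\mathbb P(\pm X_{0,i}>x)\sim c_ix^{-\alpha_i}$ with $c_i>0$.

By (3.6), every other coordinate of block $i$ is the sum of two terms. The first is an earlier value of coordinate $i$, multiplied by an independent nonzero polynomial in Gaussian variables. The second has all moments. Lemma A.2 shows that such a coordinate also has a Pareto tail of index $\alpha_i$. Thus Condition **M** holds and the process is admissible.

*Joint tails.* Apply Lemma 3.5 with $f$ as in Proposition 3.7, $V_i=|L_i|$, $D_0=KD$ and $D_1=K(D-D')-c_0$. For large $K$ this gives
$$\kappa\le\frac{KD}{K(D-D')-c_0}\le\frac D{D-D'}+\frac1\nu.$$
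Proposition 3.4 now proves Theorem 3.1(ii). □

## 4 Sample covariances

We return to the sample covariance of the two components,
$$\Gamma_n=\frac1n\sum_{t=1}^nX_{t,1}X_{t,2}.$$
Put $\bar\Gamma=\mathbb EX_{0,1}X_{0,2}$ if $\alpha_{12}\ge1$, and $\bar\Gamma=0$ otherwise. In the first case the expectation exists by Theorem 2.2.

**Theorem 4.1.** *Suppose that $\alpha_{12}<2$.*

*(i) For every admissible process there is $s>\alpha_{12}$ such that $n^{1-1/s}(\Gamma_n-\bar\Gamma)$ is bounded in probability. In particular,*
$$n^{1-1/\alpha_{12}}(\Gamma_n-\bar\Gamma)\overset{\mathbb P}\longrightarrow0.$$

*(ii) For every $s>\alpha_{12}$ there is an admissible process with $X_0$ VSRV such that, for every real sequence $(b_n)$,*
$$n^{1-1/s}|\Gamma_n-b_n|\overset{\mathbb P}\longrightarrow\infty.$$

*Proof.* (i) Choose $s$ with $\alpha_{12}<s<\min(s_*,2)$, and with $s<1$ if $\alpha_{12}<1$. If $s<1$, then $\mathbb E|n\Gamma_n|^s\le n\,\mathbb E|X_{0,1}X_{0,2}|^s$, which suffices.

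Otherwise $s>1$. The sequence $(\Xi_t^{j,m})_t$ is i.i.d. along each residue class modulo $j+m+1$. For independent centered variables and $1\le s\le2$, the $s$th absolute moment of the sum is at most twice the sum of the $s$th absolute moments (von Bahr and Esseen, 1965). With (2.8) this gives
$$\Big\|\sum_{t=1}^n(\Xi_t^{j,m}-\mathbb E\Xi_t^{j,m})\Big\|_s=O\big((j+m+1)\rho^{(j+m)/s}n^{1/s}\big).$$
Summing over $j$ and $m$ proves (i).

(ii) Fix $s'\in(\alpha_{12},s)$. Take Example 3.6 with $d$ so large that (3.1) holds for some $\kappa'<s'/\alpha_{12}$, and put $x=n^{1/s'}$. For $1\le j\le t$ define
$$P^{(i)}_{t,j}=(M_t\cdots M_{j+1})^\top e_i,\qquad B_j(t)=\sum_{u=j}^tP^{(1)}_{u,j}\big(P^{(2)}_{u,j}\big)^\top,$$
where $P^{(i)}_{t,j}$ is regarded as a vector in block $i$.

Given the matrices, $n\Gamma_n$ is bilinear in the independent standard Gaussian sequences $(Q_j^{(1)})$ and $(Q_j^{(2)})$. For $1\le j\le n$, the coefficient of $Q_j^{(1)}$ in $n\Gamma_n$ is
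$$W_j=\sum_{t=j}^nX_{t,2}P^{(1)}_{t,j},$$
and the coefficient of $Q_j^{(2)}$ in $W_j$ is $B_j(n)$. We first show that some $B_j(n)$ is large.

Let $\tau$ be the first $t$ such that $\|B_j(t)\|\ge x$ for some $j\le t$, and let $J$ be the least such $j$. Apply (3.1) at the level $(2x)^{\alpha_{12}}$. For some $m=O(\log n)$, the summand $u=j+m$ in $B_j$ then has norm above $2x$ with probability at least $(2x)^{-\kappa'\alpha_{12}}$. In that case $B_j(u-1)$ or $B_j(u)$ has norm at least $x$. Before time $n$ there are $\lfloor(n-2)/m\rfloor$ independent trials of this kind. Since $\kappa'\alpha_{12}<s'$, we get $\mathbb P(\tau<n)\to1$.

It remains to exclude cancellation after time $\tau$. On $\{\tau=t\}$ with $t<n$,
$$B_J(n)=B_J(t)+|g_{t+1}|^2B',$$
where $B'$ depends on $g_{t+1}$ only through its direction. The radius $|g_{t+1}|$ is independent of this direction and of all other $g_u$. Testing against unit vectors that realize the norm of $B_J(t)$ gives
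$$\|B_J(n)\|\ge x\,\big|1+|g_{t+1}|^2v\big|,$$
where the real number $v$ does not depend on $|g_{t+1}|$. The variable $\log|g_{t+1}|^2$ has a bounded density. Hence, for fixed $\eta\in(0,1/2)$, we have $\tau<n$ and $\|B_J(n)\|\ge\eta x$ with probability $1-O(\eta)-o(1)$.

Condition on matrices for which this holds. Some one-dimensional projection of the Gaussian vector $W_J$ has standard deviation at least $\eta x$. So $|W_J|\ge\eta^2x$ except with probability at most $\eta$. Condition also on $(Q_j^{(2)})$. Then $n\Gamma_n$ is Gaussian with standard deviation at least $|W_J|$. Altogether,
$$\mathbb P\big(n|\Gamma_n-b_n|\ge\eta^3n^{1/s'}\big)\ge1-O(\eta)-o(1).$$
Since $s'<s$ and $\eta$ is arbitrary, (ii) follows. ∎

**Remark 4.2.** By part (i), the limit $S_{i,j}$ in Theorem 4.2 of Pedersen and Wintenberger (2018) is zero whenever $\alpha_i\ne\alpha_j$ and $\alpha_{ij}<2$. For such an entry, their rate can be improved by a power of $n$ in every single model. By part (ii), no such power works for all VSRV models with the two given tail indices.

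## 5 Concluding remarks

In a Gaussian BEKK-ARCH process satisfying (1.3), regularly varying components with different tail indices cannot be asymptotically dependent, whatever the coefficient matrices. Large models can nevertheless imitate such dependence arbitrarily well on a polynomial scale. We have found the exponent at which this happens as the number of matrices grows, provided that $\alpha_1\le2$.

Two gaps remain. For $\alpha_1>2$ we do not know where $\Delta(l)$ lies between $l^{-1}$ and $l^{-1/2}$. In that range the two fourth-order coefficients in (2.6) have the same sign, and the stable construction is unavailable. For $\alpha_2<2$ and for $\alpha_1>2$, the order of $\Delta'(d)$ is also open. Example 3.8 does not help here, since its dimension is exponential in $K$. Finally, all our proofs rest on the representation (1.2), so they do not cover non-Gaussian innovations or GARCH terms.

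## References

Breiman, L. (1965): "On some limit theorems similar to the arc-sin law," *Theory of Probability and Its Applications*, 10, 323–331.

Bretagnolle, J., D. Dacunha-Castelle, and J.-L. Krivine (1966): "Lois stables et espaces $L^p$," *Annales de l'Institut Henri Poincaré B*, 2, 231–259.

Cohen, J. E. and C. M. Newman (1984): "The stability of large random matrices and their products," *Annals of Probability*, 12, 283–310.

Damek, E. (2021): "Stochastic recurrence equation with diagonal matrices," arXiv:2106.11243.

Damek, E. and S. Mentemeier (2025): "Hidden regular variation for stochastic recursions with diagonal matrices," arXiv:2510.23130.

Engle, R. F. and K. F. Kroner (1995): "Multivariate simultaneous generalized ARCH," *Econometric Theory*, 11, 122–150.

Goldie, C. M. (1991): "Implicit renewal theory and tails of solutions of random equations," *Annals of Applied Probability*, 1, 126–166.

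Janson, S. (1997): *Gaussian Hilbert Spaces*, Cambridge University Press.

Kesten, H. (1973): "Random difference equations and renewal theory for products of random matrices," *Acta Mathematica*, 131, 207–248.

Kittaneh, F. and Y. Manasrah (2010): "Improved Young and Heinz inequalities for matrices," *Journal of Mathematical Analysis and Applications*, 361, 262–269.

Ledford, A. W. and J. A. Tawn (1996): "Statistics for near independence in multivariate extreme values," *Biometrika*, 83, 169–187.

Matsui, M. and R. S. Pedersen (2022): "Characterization of the tail behavior of a class of BEKK processes: A stochastic recurrence equation approach," *Econometric Theory*, 38, 1–34.

Mentemeier, S. and O. Wintenberger (2022): "Asymptotic independence ex machina: Extreme value theory for the diagonal SRE model," *Journal of Time Series Analysis*, 43, 750–780. Numbering as in arXiv:1907.10379.

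Pedersen, R. S. and O. Wintenberger (2018): "On the tail behavior of a class of multivariate conditionally heteroskedastic processes," *Extremes*, 21, 261–284. Numbering as in arXiv:1701.05091.

von Bahr, B. and C.-G. Esseen (1965): "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Annals of Mathematical Statistics*, 36, 299–303.

## A Appendix

### A.1 Results of Goldie (1991) and Breiman (1965)

**Theorem A.1** (Goldie, 1991, Theorems 2.3 and 4.1, and Lemma 9.4). *Let $\alpha>0$. Let $A$ be almost surely nonzero, with $\mathbb E|A|^\alpha=1$, $\mathbb E|A|^\alpha\log^+|A|<\infty$ and $\log|A|$ non-arithmetic. Then $\mathbb E|A|^\alpha\log|A|\in(0,\infty)$, and the following hold.*

*(a) Suppose that $R\overset d=AR+B$ with $R$ independent of $(A,B)$. Suppose also that $\mathbb E|B|^\alpha<\infty$, $\mathbb P(A<0)>0$, and $\mathbb P(Ax+B=x)<1$ for all real $x$. Then $\mathbb P(\pm R>x)\sim cx^{-\alpha}$ for some $c>0$.*

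*(b) Suppose that $A>0$ and that $R\ge0$ is independent of $A$. Let $R'$ be defined on the same probability space, with the law of $R$ and with $\mathbb E|R'^\alpha-(AR)^\alpha|<\infty$. Then*
$$\lim_{x\to\infty}x^\alpha\,\mathbb P(R>x)=\frac{\mathbb E[R'^\alpha-(AR)^\alpha]}{\alpha\,\mathbb EA^\alpha\log A}.$$

The next statement combines Breiman's lemma with the fact that adding a term with a lighter tail does not change a Pareto tail.

**Lemma A.2.** *Suppose that $\mathbb P(\pm R>x)\sim cx^{-\alpha}$ with $c>0$. Let $V$ and $W$ have moments of all orders, with $V$ independent of $R$ and not almost surely zero. Then*
$$\mathbb P\big(\pm(VR+W)>x\big)\sim c\,\mathbb E|V|^\alpha\,x^{-\alpha}.$$
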